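# On the Discreteness of Pareto-Optimal Inputs for Integrated Sensing and Communications with One Transmit Antenna: A Proof by Rolle's Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** In integrated sensing and communications (ISAC), the distribution of one waveform determines both the data rate and the Cramér-Rao bound (CRB). For Gaussian channels with a single transmit antenna, Wang recently described the inputs that attain the CRB-Rate Pareto boundary. Under a general (average) power (GP) constraint, the optimal power distribution is discrete except at the communication-optimal point. It has one mass point up to an exact preference threshold, and infinitely many beyond a second threshold. Under a maximum amplitude (MA) constraint, it always has finitely many. We give a short, self-contained, real-variable proof of these statements, with the same thresholds. On a bounded power interval, the $n$-th derivative of the communication term in the optimality condition grows at most exponentially in $n$, while that of the sensing term grows factorially. Rolle's theorem then counts the mass points. No analytic continuation or Bessel functions are needed. When both objectives have positive weight, the same count bounds the number of mass points in any bounded interval under GP, and halves, up to rounding, Wang's upper bound under MA.

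## I. Introduction

An ISAC transmitter uses one waveform to carry a message and to probe a target. A random waveform is needed for the first task, while a waveform of fixed power is best for the second. The limits of such a system are therefore set by an optimization over input distributions.

Xiong *et al.* [2] formulated this tradeoff for Gaussian channels and studied the two endpoints of the CRB-Rate boundary. Wang, Wang, and Caire [3] derived variational conditions along the whole boundary, with the minimum mean square error (MMSE) as the sensing metric. For one transmit antenna, Wang [1, Theorems 1–3] then proved the structure result summarized in the abstract. Khan [4] has since treated several antennas and long blocks, and refers to [1] for discreteness.

The proof in [1] follows the method of Smith [5], as do many results of this kind [6]–[8]. It bounds the output density, extends the entropy density to an entire function, and applies the identity theorem to reach a contradiction at a pole of the sensing cost. The thresholds further require Bessel asymptotics with a remainder estimate, and two applications of the I-MMSE identity [11]. The communication-optimal point under MA is quoted from [5], and the upper bound on the number of mass points has a separate proof by Jensen's formula.

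For the amplitude-constrained channel without sensing, Dytso *et al.* [9] replaced the identity theorem by a count of zeros; see also [10]. Those counts use the variation-diminishing property of the Gaussian kernel, and do not cover the rational sensing cost.

We count zeros by comparing high derivatives. As a function of power, the entropy density is a Poisson average of a sequence of at most linear growth. Differentiation only takes differences of that sequence, so each derivative costs about a factor of two. The $n$-th derivative of the sensing cost contains $n!$. Hence some derivative of the Karush-Kuhn-Tucker (KKT) function has no zero on a given bounded interval. The paper is organized as follows.

- Section II recalls the model.
- Section III proves Theorems 1–3 of [1], under the same numbers and without using any lemma of [1].
  - For GP, discreteness follows from the derivative comparison. Both thresholds follow from the KKT conditions and one calculation for bounded inputs.
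  - For MA, the same comparison gives finiteness and the improved upper bound. Rolle's theorem also settles the communication-optimal point.
- Section IV concludes.

Several ingredients are borrowed. The derivative comparison is a real, quantitative counterpart of the contrast in [1] between an entire function and a pole. The Poisson form of the noncentral chi-squared law is classical. It is used in [1] to bound the entropy density on complex disks, and in [12] to study support transitions. The optimality conditions are standard [5], [13], and we prove them for completeness. Forcing unbounded support by bounding the power multiplier from both sides is the strategy of [1], and earlier of [7]. We do not revisit the further refinements under MA in [1], namely its Theorem 4 and the lower bound in its Theorem 5.

*Notations:* Sans-serif letters are random and italic letters are deterministic. We regard $\mathbb C^N$ as a real inner product space with $\langle x,y\rangle=\Re(x^\dagger y)$. The unit mass at $s$ is $\delta_s$, relative entropy is $D_{\rm KL}$, and logarithms are natural.

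## II. System Setup

### A. Measurement Model

A single antenna sends $\mathsf x\in\mathbb C^N$, whose power is $\mathsf s:=\|\mathsf x\|^2$. After combining its antennas, the communication receiver observes
$$
\mathsf y=\sqrt{\gamma}\,\mathsf x+\mathsf z,\qquad \mathsf z\sim\mathcal{CN}(0,I_N),\quad \gamma>0,
$$
with $\mathsf z$ independent of $\mathsf x$. For a given $B>0$, one of two constraints is imposed:

- i) GP: $\mathbb E[\mathsf s]\le B=N\rho$. The power domain is $\Omega=[0,\infty)$.
- ii) MA: $\mathsf s\le B=A^2$ almost surely. The power domain is $\Omega=[0,B]$.

The sensing receiver knows $\mathsf x$ and observes $\mathsf x\,h_{\rm s}^\top(\eta)$ in white Gaussian noise, where $\eta$ is a random real parameter vector.

### B. ISAC Performance Metrics

The rate is $\mathcal R=\mathcal I(\mathsf x;\mathsf y)/N$. Given a waveform of power $s$, the Bayesian Fisher information of $\eta$ is $F_{\rm p}+sG$, with prior information $F_{\rm p}\succ0$ and $G\succeq0$. For a weight matrix $W\succeq0$, the sensing distortion is $\xi=\mathbb E[\phi(\mathsf s)]$, where
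$$
\phi(s):=\operatorname{tr}\{W(F_{\rm p}+sG)^{-1}\}=\sum_\ell\frac{\lambda_\ell}{1+\sigma_\ell s},\qquad \lambda_\ell,\sigma_\ell\ge0. \tag{1}
$$
The last form comes from diagonalizing $F_{\rm p}^{-1/2}GF_{\rm p}^{-1/2}$, and we merge terms with equal $\sigma_\ell$. As in [1], some term is assumed to have $\lambda_\ell\sigma_\ell>0$. We write $(\lambda,\sigma)$ for any such pair. Then $\phi$ is positive, bounded, and strictly decreasing, with $\phi''>0$.

The substitution
$$
(\mathsf x,\,B,\,\sigma_\ell)\mapsto(\sqrt\gamma\,\mathsf x,\ \gamma B,\ \sigma_\ell/\gamma) \tag{2}
$$
makes the channel gain one. It preserves both metrics, the number of mass points, and the thresholds of [1]. We therefore take $\gamma=1$ unless stated otherwise.

## III. Main Theoretical Results

Let $\mathcal R^\star$ be the largest feasible rate and $\xi^\star$ the smallest feasible distortion. For a preference $\alpha\in[0,1]$, the Pareto problem is to maximize $\alpha\mathcal R/\mathcal R^\star-(1-\alpha)\xi/\xi^\star$ over feasible laws $P$ of $\mathsf x$. We denote the optimal law of $\mathsf s$ by $\mathbb P^\star_\alpha$, and the cardinality of its support by $K_\alpha$.

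Jensen's inequality gives $\xi\ge\phi(\mathbb E[\mathsf s])\ge\phi(B)$, with equality exactly when $\mathsf s=B$ almost surely. Thus $\xi^\star=\phi(B)$ and $\mathbb P_0^\star=\delta_B$, which settles $\alpha=0$ in all three theorems. For $\alpha>0$, the problem is to maximize
$$
\mathcal F[P]:=\mathcal I(\mathsf x;\mathsf y)-b\,\mathbb E[\phi(\mathsf s)],\qquad b:=\frac{(1-\alpha)N\mathcal R^\star}{\alpha\,\xi^\star}. \tag{3}
$$
The price $b$, which is $-\beta$ in [1], decreases from $\infty$ to $0$ as $\alpha$ runs over $(0,1]$.

The output density is $p_P=\pi^{-N}e^{-w_P}$, where
$$
w_P(y):=-\log\mathbb E_P\big[e^{-\|y-\mathsf x\|^2}\big].
$$
Jensen's inequality gives $0\le w_P(y)\le\mathbb E_P\|y-\mathsf x\|^2$, as in [7]. In particular, $\mathcal I(\mathsf x;\mathsf y)=\mathbb E[w_P(\mathsf y)]-N$ is finite.

Call $P$ *isotropic* if the direction of $\mathsf x$ is uniform on the sphere and independent of $\mathsf s$. For a feasible isotropic $P$, the function $w_P$ is radial and
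$$
0\le w_P(y)\le\|y\|^2+B. \tag{4}
$$
We may then define the entropy density
$$
\kappa_P(s):=\mathbb E[w_P(x+\mathsf z)],\qquad \|x\|^2=s.
$$
It differs from the one in [1] only by the constant $N\log\pi$. We drop the subscript when $P$ is clear. The following estimate replaces the complex analysis.

**Lemma 1 (Derivatives of the Entropy Density).** For every feasible isotropic input,
$$
\kappa(s)=e^{-s}\sum_{k\ge0}a_k\frac{s^k}{k!},\qquad 0\le a_k\le k+N+B. \tag{5}
$$
Consequently, $\kappa$ is smooth on $[0,\infty)$ and, for all $n\ge0$,
$$
|\kappa^{(n)}(s)|\le2^n(s+n+N+B). \tag{6}
$$

*Proof.* Let $\mathsf g_k$ be the sum of the first $N+k$ terms of a sequence of independent unit-mean exponential variables. Let $\mathsf j$ be an independent Poisson variable with mean $s=\|x\|^2$. Then $\|x+\mathsf z\|^2$ has the law of $\mathsf g_{\mathsf j}$, since both have Laplace transform $(1+t)^{-N}e^{-st/(1+t)}$. Write $w(y)=\omega(\|y\|^2)$ and set $a_k:=\mathbb E[\omega(\mathsf g_k)]$. Now (4) gives (5).

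The power series in (5) converges everywhere, and differentiating (5) replaces $a_k$ by $a_{k+1}-a_k$. After $n$ steps, the $k$-th coefficient is a signed sum of $2^n$ terms taken from $a_k,\dots,a_{k+n}$. Its modulus is at most $2^n(k+n+N+B)$. Averaging over $k=\mathsf j$ gives (6). ∎

We also need the usual optimality conditions.

**Proposition 1 (KKT Optimality Conditions).** Let $\alpha\in(0,1]$. Under GP or MA, the optimal input exists, is unique, and is isotropic. A feasible isotropic input is optimal if and only if there are $c\in\mathbb R$ and $\nu\ge0$, with $\nu=0$ under MA, such that $\nu(B-\mathbb E[\mathsf s])=0$ and
$$
l(s):=\kappa(s)-b\phi(s)-\nu s-c\le0\quad\text{for all }s\in\Omega, \tag{7}
$$
with equality on the support of $\mathsf s$.

*Proof.* See Appendix A. ∎

### A. Results for the General Power Constraint

**Theorem 1 (Discreteness under GP).** For $\alpha\in[0,1)$, the support of $\mathbb P_\alpha^\star$ has finitely many points in every bounded interval. Hence $\mathbb P^\star_\alpha$ is purely discrete, and its mass points tend to infinity if there are infinitely many.

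More precisely, let $\alpha\in(0,1)$, $M>0$, and $R:=M+1/\sigma$. If an integer $n\ge2$ satisfies
$$
\frac{b\lambda\,n!}{\sigma R^{n+1}}>2^n(M+n+N+B), \tag{8}
$$
then $[0,M]$ contains at most $1+n/2$ support points.

*Proof.* Since $b>0$, condition (8) holds for all large $n$. The $n$-th derivatives of the terms in (1) share one sign. Hence, on $[0,M]$,
$$
b\,|\phi^{(n)}(s)|\ \ge\ \frac{b\lambda\,n!}{\sigma(s+1/\sigma)^{n+1}}\ >\ 2^n(M+n+N+B)\ \ge\ |\kappa^{(n)}(s)|.
$$
So $l^{(n)}=\kappa^{(n)}-b\phi^{(n)}$ has no zero in $[0,M]$. By Rolle's theorem, $l'$ has at most $n-1$ zeros there.

Now take any $K$ support points in $[0,M]$. By (7), each is both a zero and a maximizer of $l$. Thus $l'$ vanishes at all but at most two of them, and also strictly between any two consecutive ones. Therefore $(K-2)+(K-1)\le n-1$. ∎

*Remark 1.* Since $e^{2eR}\ge(2eR)^n/n!$, we have $n!\ge(2R)^ne^{n-2eR}$. So $n=\lceil2eR+3\log M\rceil$ satisfies (8) for large $M$. In the original units, for fixed $\alpha\in(0,1)$ and fixed system parameters, $[0,M]$ therefore contains at most $e\gamma M+O(\log M)$ mass points as $M\to\infty$.

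We next ask when the support is a single point and when it is infinite. For a function $g$, let
$$
D_g(s):=g(s)-g(B)-g'(B)(s-B).
$$
Put $A_\phi:=\sup_{s\ge0}\{-s\phi'(s)\}\in(0,\infty)$, and define
$$
T:=\sup_{s\ge0,\ s\ne B}\frac{D_\kappa(s)}{D_\phi(s)},\qquad D_{\rm c}:=\frac{B^2}{(N+B)A_\phi},
$$
where $\kappa$ belongs to the isotropic input with $\mathsf s=B$. Undoing (2) gives $D_{\rm c}=N\gamma^2\rho^2/((1+\gamma\rho)A_\phi)$, the constant of [1].

**Theorem 2 (Support Cardinality under GP).** The thresholds
$$
\alpha_{\rm s}:=\frac{N\mathcal R^\star}{N\mathcal R^\star+\xi^\star T},\qquad \alpha_{\rm c}:=\frac{N\mathcal R^\star}{N\mathcal R^\star+\xi^\star D_{\rm c}}
$$
satisfy $0<\alpha_{\rm s}<\alpha_{\rm c}<1$, and
$$
\alpha\in[0,\alpha_{\rm s}]\iff\mathbb P_\alpha^\star=\delta_B\iff K_\alpha=1, \tag{9a}
$$
$$
\alpha\in[\alpha_{\rm c},1)\implies K_\alpha=\infty. \tag{9b}
$$

*Proof.* See Appendix B. ∎

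*Remark 2.* In [1], (9b) is stated for $\alpha>\alpha_{\rm c}$. Including the endpoint shortens the proof. It shows that $\delta_B$ is not optimal at $\alpha_{\rm c}$, so $\alpha_{\rm s}<\alpha_{\rm c}$ follows without an asymptotic expansion of $\kappa$.

### B. Results for the Maximum Amplitude Constraint

Under MA, one bounded interval contains the whole support.

**Theorem 3 (Finite Discreteness under MA).** For every $\alpha\in[0,1]$, we have $K_\alpha<\infty$. For $\alpha\in(0,1)$, we have $K_\alpha\le1+n/2$ for every integer $n\ge1$ that satisfies (8) with $M=B=A^2$.

*Proof.* For $\alpha\in(0,1)$, the proof of Theorem 1 applies unchanged. The value $n=1$ is allowed because $\nu=0$.

For $\alpha=1$, we have $l=\kappa-c$. Note that $w(y)\ge(\|y\|-A)^2$ for $\|y\|\ge A$, and that $\mathsf g_k\to\infty$ almost surely. Fatou's lemma thus gives $a_k\to\infty$. Choose $n$ such that $a_k>c$ for all $k\ge n$. By (5),
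$$
\frac{d^n}{ds^n}\big[e^sl(s)\big]=\sum_{k\ge0}(a_{k+n}-c)\frac{s^k}{k!}>0,\qquad s\ge0.
$$
By Rolle's theorem, $l$ has at most $n$ zeros. ∎

This count already improves on the upper bound that [1] derives separately.

**Corollary 1.** Under MA and for $\alpha\in(0,1)$, we have $K_\alpha\le\lceil\overline K_\alpha/2\rceil$, where $\overline K_\alpha$ is the bound obtained from Jensen's formula in [1, Theorem 5], recalled in (12).

*Proof.* See Appendix C. ∎

## IV. Conclusion

For one transmit antenna, the discreteness of Pareto-optimal power distributions away from the communication-optimal point comes down to the fact that $n!$ outgrows every exponential. The Poisson form of the entropy density supplies the exponential bound. Rolle's theorem turns the comparison into a count of mass points, under GP and MA alike. The argument does not decide whether the support under GP is finite for $\alpha\in(\alpha_{\rm s},\alpha_{\rm c})$, a question raised in [1].

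## Appendix A: Proof of Proposition 1

Let $P$ and $Q$ be feasible, with $P$ isotropic, and put $f_P:=\kappa_P-b\phi$. Since $D_{\rm KL}(p_Q\|p_P)=\mathbb E_Q[w_P(\mathsf y)-w_Q(\mathsf y)]$, we have
$$
\mathcal F[Q]-\mathcal F[P]=\mathbb E_Q[f_P(\mathsf s)]-\mathbb E_P[f_P(\mathsf s)]-D_{\rm KL}(p_Q\|p_P). \tag{10}
$$
The divergence vanishes only if $Q=P$, because the characteristic function of $\mathsf z$ has no zeros.

*Existence.* The feasible set is tight and weakly closed, hence weakly compact. With the density $q(y)\propto e^{-\|y\|}$,
$$
\mathcal F[Q]=\text{const}+\mathbb E_Q\big[\|\mathsf y\|-b\phi(\mathsf s)\big]-D_{\rm KL}(p_Q\|q).
$$
The expectation is weakly continuous, since $\phi$ is bounded and $\mathbb E_Q\|\mathsf y\|^2\le N+B$. Relative entropy is weakly lower semicontinuous [13]. So a maximizer exists.

*Isotropy.* Let $Q$ be optimal, and let $P$ be the isotropic input with the same law of $\mathsf s$. The expectations in (10) cancel, which forces $Q=P$.

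*Sufficiency.* If $P$ satisfies the stated conditions, then $\mathbb E_Q[f_P]\le c+\nu B=\mathbb E_P[f_P]$ for every feasible $Q$. By (10), $P$ is the unique maximizer.

*Necessity.* Let $P$ be optimal, let $Q$ be feasible and isotropic, and set $P_t:=(1-t)P+tQ$. Applying (10) with $(P_t,P)$ in place of $(P,Q)$ gives
$$
0\le\mathcal F[P]-\mathcal F[P_t]\le t\big(\mathbb E_P[f_{P_t}]-\mathbb E_Q[f_{P_t}]\big).
$$
Divide by $t$ and let $t\downarrow0$. Since $w_{P_t}\to w_P$ pointwise, (4) and dominated convergence give $\mathbb E_Q[f]\le v$, where $f:=f_P$ and $v:=\mathbb E_P[f]$.

Inputs with one power level show that $f\le v$ on $[0,B]$. Under MA, set $\nu=0$. Under GP, inputs with two levels $s<B<s'$ and mean power $B$ show that
$$
\frac{f(s')-v}{s'-B}\le\frac{v-f(s)}{B-s},
$$
and we let $\nu\ge0$ be the infimum of the right side over $s\in[0,B)$.

In both cases, $l(s):=f(s)-v-\nu(s-B)\le0$ on $\Omega$. On the other hand, $\mathbb E_P[l]=\nu(B-\mathbb E_P[\mathsf s])\ge0$. Hence this quantity is zero, and the continuous function $l$ vanishes on the support. Uniqueness now follows from the sufficiency part. ∎

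## Appendix B: Proof of Theorem 2

Throughout, $\alpha>0$. By (3), the thresholds $\alpha_{\rm s}$ and $\alpha_{\rm c}$ correspond to $b=T$ and $b=D_{\rm c}$.

### A. A Bounded Optimal Input Has $\mathbb E[\mathsf s]=B$ and Requires $b>D_{\rm c}$

Suppose that the optimal input has $\mathsf s\le M$ almost surely. Then $w(y)\ge\|y\|^2-2\sqrt M\|y\|$, so
$$
\kappa(s)\ge s+N-2\sqrt{M(s+N)}.
$$
Letting $s\to\infty$ in (7) gives $\nu\ge1$, and therefore $\mathbb E[\mathsf s]=B$.

Let $m(y):=\mathbb E[\mathsf x\mid\mathsf y=y]$, so that $\|m\|\le\sqrt M$. Differentiating the definition of $w$ gives Tweedie's formula $\nabla w(y)=2(y-m(y))$ [14]. This gradient grows at most linearly. We may thus differentiate $\kappa(t^2s)=\mathbb E[w(tx+\mathsf z)]$ under the expectation at $t=1$, which gives
$$
s\kappa'(s)=s-\mathbb E\langle x,m(x+\mathsf z)\rangle,\qquad\|x\|^2=s.
$$
Averaging over the input yields $\mathbb E[\mathsf s\kappa'(\mathsf s)]=B-\mathbb E\|m(\mathsf y)\|^2$. (This is the I-MMSE identity [11] for a bounded input.)

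By (7), $s\,l'(s)=0$ on the support. Taking its mean, we obtain
$$
\mathbb E\|m(\mathsf y)\|^2=b\,\mathbb E[-\mathsf s\phi'(\mathsf s)]-(\nu-1)B\le bA_\phi. \tag{11}
$$
Also, $B=\mathbb E\langle\mathsf x,\mathsf y\rangle=\mathbb E\langle m(\mathsf y),\mathsf y\rangle$, so the Cauchy-Schwarz inequality gives
$$
B^2<(N+B)\,\mathbb E\|m(\mathsf y)\|^2.
$$
The inequality is strict because the bounded vector $m(\mathsf y)$ cannot be a nonzero multiple of $\mathsf y$. Together with (11), this gives $b>D_{\rm c}$.

### B. The Two Thresholds

By Part A, $K_\alpha=1$ if and only if $\mathbb P^\star_\alpha=\delta_B$. Let $\kappa$ now belong to $\delta_B$, and let $f=\kappa-b\phi$.

By Proposition 1, $\delta_B$ is optimal exactly when $f$ lies below a line of nonnegative slope through $(B,f(B))$. Such a line must be the tangent at $B$. The condition on its slope is automatic, because $f\ge-b\phi(0)$. So $\delta_B$ is optimal exactly when $D_\kappa\le bD_\phi$ everywhere. Since $D_\phi(s)>0$ for $s\ne B$, this means $b\ge T$.

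The ratio $D_\kappa/D_\phi$ is continuous away from $B$ and tends to $\kappa''(B)/\phi''(B)$ at $B$. It is bounded as $s\to\infty$, since $D_\kappa(s)=O(s)$ by (6) and $D_\phi(s)/s\to-\phi'(B)>0$. Hence $T<\infty$.

If $b\le D_{\rm c}$, Part A shows that the optimal support is unbounded, and so it is infinite. In particular, $\delta_B$ is not optimal at $b=D_{\rm c}$, which gives $0<D_{\rm c}<T<\infty$. Rewriting these conclusions in terms of $\alpha$ proves the ordering of the thresholds, (9a), and (9b). ∎

## Appendix C: Proof of Corollary 1

This appendix only compares two bounds, and is not needed for Theorems 1–3. We first work in the original units. Let all indices run over the terms of (1) with $\lambda_i\sigma_i>0$. Put $\Pi(u):=\prod_i(1+\sigma_iu)^2$, let $\Pi_j$ omit the $j$-th factor, and set $R_j:=A^2+1/\sigma_j$. The bound in [1] is
$$
\overline K_\alpha=1+\left\lfloor\min_j\inf_{r>R_j}\frac{\log\Theta_j(r)}{\log(r/R_j)}\right\rfloor, \tag{12}
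$$
where, with $u=r+1/\sigma_j$,
$$
\Theta_j(r)=\frac{\Pi(u)\,\mathcal B(u+1)+b\sum_i\lambda_i\sigma_i\Pi_i(u)}{b\lambda_j\sigma_j\Pi_j(-1/\sigma_j)},
$$
$$
\mathcal B(u)=e^{2\gamma u}\Big[N\log\pi+N+\gamma A^2+\gamma u+2A\sqrt{\gamma(N+\gamma u)}\Big].
$$
We have $\Pi_j(u)\ge\Pi_j(-1/\sigma_j)>0$, so $\Theta_j\ge1$ and $\overline K_\alpha\ge1$. Using also $e^{2\gamma}\ge4\gamma$ and $r>A^2$, we get
$$
\Theta_j(r)\ge\frac{4\gamma\sigma_jr^2}{b\lambda_j}\,e^{2\gamma r}(N+2\gamma A^2).
$$

Let $n:=\max\{1,\overline K_\alpha-1\}$. By (12), some $j$ and $r>R_j$ satisfy $(r/R_j)^{n+1}>\Theta_j(r)$. Apply (2), replace $\gamma r$ by $r$, and take $(\lambda,\sigma)$ to be the $j$-th pair. With $R=B+1/\sigma$, this gives
$$
\Big(\frac rR\Big)^{n+1}>\frac{4\sigma r^2}{b\lambda}\,e^{2r}(N+2B).
$$
Substituting $e^{2r}\ge(2r)^{n-1}/(n-1)!$ cancels the powers of $r$ and leaves
$$
\frac{b\lambda\,n!}{\sigma R^{n+1}}>2^n\cdot2n(N+2B)\ge2^n(n+N+2B).
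$$
This is (8) with $M=B$. Theorem 3 now gives $K_\alpha\le1+\lfloor n/2\rfloor=\lceil\overline K_\alpha/2\rceil$. ∎

## References

[1] Z.-J. Wang, "On Pareto-optimal estimation-information limits-achieving distributions for integrated sensing and communications," arXiv:2611.27022, Nov. 2026. Theorem numbers refer to this version. Another version, with X. Wang and G. Caire, is titled "On Pareto-optimal input distributions for integrated sensing and communications."

[2] Y. Xiong, F. Liu, Y. Cui, W. Yuan, T. X. Han, and G. Caire, "On the fundamental tradeoff of integrated sensing and communications under Gaussian channels," *IEEE Trans. Inf. Theory*, vol. 69, no. 9, 2023.

[3] Z.-J. Wang, X. Wang, and G. Caire, "On Pareto-optimal estimation-information performance limits of MIMO integrated sensing and communications systems," arXiv:2501.01053.

[4] A. Khan, "The CRB-rate region of MIMO integrated sensing and communication: Exact structure and second-order asymptotics in the coherence length," arXiv:2612.27528, 2026.

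[5] J. G. Smith, "The information capacity of amplitude- and variance-constrained scalar Gaussian channels," *Inf. Control*, vol. 18, no. 3, 1971.

[6] S. Shamai and I. Bar-David, "The capacity of average and peak-power-limited quadrature Gaussian channels," *IEEE Trans. Inf. Theory*, vol. 41, no. 4, 1995.

[7] L. Zhang, H. Li, and D. Guo, "Capacity of Gaussian channels with duty cycle and power constraints," arXiv:1209.4687, 2012.

[8] J. Fahs and I. Abou-Faycal, "On properties of the support of capacity-achieving distributions for additive noise channel models with input cost constraints," arXiv:1602.00878, 2016.

[9] A. Dytso, S. Yagli, H. V. Poor, and S. Shamai, "The capacity achieving distribution for the amplitude constrained additive Gaussian channel: An upper bound on the number of mass points," *IEEE Trans. Inf. Theory*, vol. 66, no. 4, 2020.

[10] L. Fan, J. Zou, J. Gao, and J. Wang, "Support transitions and the high-amplitude counting law for the peak-constrained scalar Gaussian channel," arXiv:2612.08808, 2026.

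[11] D. Guo, S. Shamai, and S. Verdú, "Mutual information and minimum mean-square error in Gaussian channels," *IEEE Trans. Inf. Theory*, vol. 51, no. 4, 2005.

[12] G. Liu, G. Xu, and G. Xu, "Support transitions of the amplitude-constrained Gaussian channel: Location, splitting law, and second-order capacity behavior," arXiv:2611.41093, 2026.

[13] Y. Polyanskiy and Y. Wu, *Information Theory: From Coding to Learning*. Cambridge Univ. Press, 2025.

[14] B. Efron, "Tweedie's formula and selection bias," *J. Amer. Statist. Assoc.*, vol. 106, no. 496, 2011.
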